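\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\XX}{\mathcal X}
\newcommand{\UU}{\mathcal U}
\newcommand{\II}{\mathcal I}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathbf{var}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Err}{\mathrm{Err}}
\numberwithin{equation}{section}

\title{Error Entropy and the Sample Complexity of\\ Regression with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum error entropy criterion tries to exploit a noise distribution that is not known. We determine how much any algorithm can gain in this way when the noise is independent of the input. For an arbitrary family $\PP$ of noise laws, let $J_m(\PP,h)$ be the part of the Fisher information of the noise, smoothed by a Parzen window of width $h$, that can be learned from $m$ observations. Consider a convex hypothesis space with fat-shattering dimension $d(\cdot)$, and algorithms that work for all input distributions and tolerate approximation error. We prove that accuracy $r$ outside a fraction $\eta$ of the inputs is attainable if and only if $m\eta h^2J_m(\PP,h)\ge d(h)$ at every scale $h\ge r$, up to logarithmic factors in the sample size and in the radius of the hypothesis space. No moment, density, symmetry or shape condition is imposed. Both directions are reductions. Any estimator of the gradient of the noise entropy yields a regression algorithm, and any regression algorithm yields such an estimator. As an application, a single algorithm attains the optimal regular rate $m^{-2/(2+p)}$ for every noise law and every covering index $p>0$, and faster rates when the noise has jumps, edges or atoms.
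\end{abstract}

\section{Introduction}

The minimum error entropy (MEE) criterion \cite{EP} selects a predictor $f$ by making the entropy of the error $Y-f(X)$ small. It was proposed as a replacement for least squares under non-Gaussian noise. The hope is that a criterion built from the estimated error distribution will use whatever structure the noise has, without being told what that structure is.

Hu, Fan, Wu and Zhou \cite{HFWZ} gave the first learning theory analysis of MEE. They let the width of the Parzen window tend to infinity. The criterion then approaches a symmetrized least squares error, and the rates obtained are somewhat slower than the optimal least squares rates. In \cite{FHWZ} the same authors treated small widths. They proved consistency when the noise is independent of the input and showed that it can fail otherwise. The recent analysis of Shannon's entropy in \cite{KW} assumes that the noise density is known. The question behind the criterion has thus remained open: \emph{how much can be gained from a noise law that is unknown, and is error entropy the right way to gain it?}

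Several parts of the answer are available. For known noise, minimax rates are found by balancing metric entropy against the information in the sample \cite{LeCam,Birge,YB}. For a fixed unknown noise density with finite Fisher information, parametric models can be estimated adaptively \cite{Stone,Bickel}, and entropy minimization was proposed for this purpose in \cite{WTP}. General hypothesis spaces have been treated under tail conditions on the noise \cite{LN}, or at a price depending on the complexity of a model for the noise \cite{BBS}. In finite samples, the Fisher information of the smoothed noise was used for symmetric location estimation in \cite{GLP}.

The closest results are those of Compton and Valiant \cite{CV} on location estimation and of Compton and Schramm \cite{CS} on linear regression. They attain the rate of known noise, up to logarithms, for mixtures of a few symmetric log-concave densities. It is also shown in \cite{CV} that this is impossible for all symmetric unimodal densities. So the answer depends on the family of noise laws. To our knowledge, no quantity that determines it for a general family has been identified. The main contribution of this paper is such a quantity, with upper and lower bounds that match up to logarithms.

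Let $\XX$ be a separable metric space. A sample $\bz=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from the law $\rho$ of $(X,Y)$, where
\begin{equation}\label{model}
Y=f_\rho(X)+\varepsilon,\qquad X\sim\rho_X,\qquad \varepsilon\sim P\ \hbox{ independent of }X .
\end{equation}
Here $P$ may be any probability measure on $\RR$. We fix a window $K$, a smooth positive even probability density such that, for some constants $C,c>0$,
\begin{equation}\label{window}
|K^{(j)}(x)|\le K(x)\le Ce^{-c\sqrt{|x|}},\qquad j\ge1,\ x\in\RR .
\end{equation}
Such a window is constructed in Lemma \ref{exist}. Write $K_h(x)=h^{-1}K(x/h)$ and $P_h=P*K_h$.

The law $Q=P_h$ has a density $q$ whose score $-q'/q$ is bounded by $1/h$. Its Fisher information is $\II(Q)=\int (q')^2/q$. For a bounded measurable function $\psi$ we put
\begin{equation}\label{gain}
\Gamma(\psi,Q)=\II(Q)-\int\Big(\psi+\frac{q'}q\Big)^2q=-\int\big(2\psi q'+\psi^2q\big).
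\end{equation}
This is the score matching objective of \cite{Hyv}, with the sign reversed. It was used in \cite{FKXS} to construct optimal convex losses for linear regression. It also has a direct meaning for MEE. If $\psi$ is Lipschitz and $Z\sim Q$, then $\Gamma(\psi,Q)=\E[2\psi'(Z)-\psi(Z)^2]$, while replacing $Z$ by $Z-t\psi(Z)$ lowers its Shannon entropy (when finite) by $t\,\E\psi'(Z)+O(t^2)$. Thus $\Gamma$ measures how good $\psi$ is as a descent direction for the error entropy, and the score is the gradient.

\begin{definition}
A \emph{score learner} of size $n$ is a possibly randomized rule that maps $n$ real numbers to a bounded measurable function $\psi$. It \emph{attains} $J$ at $Q$ if, on an independent sample from $Q$, we have $\Gamma(\psi,Q)\ge J$ with probability at least $1/2$. The \emph{learnable information} $J_n(\PP,h)$ of a nonempty family $\PP$ of noise laws is the supremum of all $J$ such that one score learner of size $n$ attains $J$ at $P_h$ for every $P\in\PP$.
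\end{definition}

The learnable information is nondecreasing in $n$, and
$$0\le J_n(\PP,h)\le\inf_{P\in\PP}\II(P_h)\le h^{-2}.$$
It is defined by a problem on the real line that involves neither inputs nor a hypothesis space. We shall show that it governs regression with noise from $\PP$.

\section{Main Results on Sample Complexity and Convergence Rates}\label{main}

The hypothesis space $\HH$ is a set of continuous functions on $\XX$ bounded by $M$ in absolute value. The letters $C,c$ denote positive constants that depend only on $K$, unless a subscript says otherwise. We assume the usual measurability of rules, of suprema over $\HH$ and of choices from $\HH$.

We say that $\rho$ has \emph{approximation error at most $a$} if $|f_\rho-f^\circ|\le a$ holds $\rho_X$-almost everywhere for some $f^\circ\in\HH$. The noise is not centered, so $f_\rho$ is determined only up to a constant. We measure errors by $\Var[f(X)-f_\rho(X)]$, as in \cite{HFWZ}, and by
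$$\Err(f,r)=\Prob\big\{|(f-f_\rho)(X)-(f-f_\rho)(X')|>r\big\},$$
where $X,X'$ are independent with law $\rho_X$. If $\Err(f,r)\le\eta$, then some translate of $f$ is within $r$ of $f_\rho$ outside a set of measure at most $\eta$.

\begin{definition}\label{learnable}
Let $\kappa\ge1$. The space $\HH$ is \emph{$(r,\eta,\kappa)$-learnable under $\PP$ from $m$ observations} if there is a possibly randomized algorithm $\bz\mapsto f_\bz$ with the following property. For every $a\ge0$, and every $\rho$ of the form (\ref{model}) with $P\in\PP$ and approximation error at most $a$, we have $\Err(f_\bz,r+\kappa a)\le\eta$ with confidence $19/20$.
\end{definition}

\begin{definition}
The covering number $\mathcal N_m(\HH,u)$ is the smallest $N$ such that, on any $m$ points of $\XX$, every element of $\HH$ is uniformly within $u$ of one of $N$ suitably chosen elements of $\HH$. The fat-shattering dimension $d_\HH(u)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $b_1,\dots,b_d$ such that, for every $\theta\in\{\pm1\}^d$, some $f\in\HH$ satisfies $\theta_j(f(x_j)-b_j)\ge u$ for all $j$.
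\end{definition}

The number $\mathcal N_m(\HH,u)$ is at most the covering number in $C(\XX)$. By the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH},
\begin{equation}\label{abch}
\log\mathcal N_m(\HH,u)\le C\big(1+d_\HH(cu)\big)\log^2(2mM/u),\qquad 0<u\le M .
\end{equation}

Our first result identifies the sample complexity. All results of this section are proved in Section \ref{proofs}.

\begin{theorem}\label{char}
Assume that $\XX$ has no isolated points, that $\HH$ is convex with $M=1$, and that $d_\HH(u_0)\ge2$ for some $u_0>0$. Let $\PP$ be any family of noise laws, $0<r\le1$ and $0<\eta\le1/200$. Let $m^*$ be the smallest integer $m\ge2$ such that
\begin{equation}\label{equation}
m\,\eta\,h^2J_m(\PP,h)\ge\max\{d_\HH(h),1\}\qquad\hbox{for all } r\le h\le1 .
\end{equation}
Suppose $m^*<\infty$ and put $L_*=\log(2m^*/r)$.

(a) The space $c\HH$ is $(r,\eta,66)$-learnable under $\PP$ from at most $CL_*^3m^*$ observations.

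(b) Let $\kappa\ge1$ and $\lambda=C\kappa L_*^2$. The space $(\lambda/u_0)\HH$ is not $(r,\eta,\kappa)$-learnable under $\PP$ from fewer than $c\,m^*/\lambda^2$ observations.
\end{theorem}

Theorem \ref{char} follows from two reductions. The first turns score learners into a regression algorithm, and needs neither convexity nor any observation of the noise itself. Let $m$ be even, $0<\delta\le1/2$ and $0<r_0\le M$. Define
\begin{equation}\label{params}
\begin{gathered}
\UU=\{2^{1-j}M:j=0,1,\dots\}\cap[r_0,\infty),\qquad S=|\UU|,\qquad L=\log\frac{mM}{\delta r_0},\\
R=\lceil2\log(4S/\delta)\rceil,\qquad n=\lfloor m/(2R)\rfloor .
\end{gathered}
\end{equation}

\begin{theorem}\label{upper}
Let a score learner of size $n$ be given for each $u\in\UU$. There are algorithms with values in $\HH$, depending only on these learners and on $\HH,M,m,\delta,r_0$ (and on $\eta$ in part (b)), with the following properties. Suppose that $\rho$ satisfies (\ref{model}) with approximation error at most $a$, and that the learner for $u$ attains $J(u)\ge0$ at $P_{16u}$. Put
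$$\pi(u)=\min\left\{1,\ \frac{\log\mathcal N_m(\HH,u/64)+L^2}{m\,u^2J(u)}\right\}.$$

(a) With confidence $1-\delta$, the first algorithm satisfies
$$\Var[f_\bz(X)-f_\rho(X)]\le C\Big(a^2+r_0^2+\sum_{u\in\UU}u^2\pi(u)\Big).$$

(b) Let $0<\eta<1$. If $r\in\UU$ and $C\sum_{u\in\UU,\,u\ge r}\pi(u)\le\eta$, then with confidence $1-\delta$ the second algorithm satisfies $\Err(f_\bz,r+66a)\le\eta$.
\end{theorem}

The algorithms know neither $a$ nor the numbers $J(u)$. The second reduction says that every successful regression algorithm, however it was designed, can be used to learn the gradient of the noise entropy.

\begin{theorem}\label{lower}
Assume that $\XX$ has no isolated points and that $\HH$ is convex. Suppose that $\HH$ is $(r,\eta,\kappa)$-learnable under $\PP$ from $m$ observations, where $r>0$ and $0<\eta\le1/200$. Then for all $\lambda\ge C\kappa\log^2(2m)$ and $u\ge2r$,
$$m\,\eta\,u^2\,J_{\lceil C\lambda^2m\rceil}(\PP,u/\lambda)\ge c\,\big(d_\HH(u)-1\big).$$
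\end{theorem}

\begin{remark}
The tolerance to approximation error in Definition \ref{learnable} is what brings the Parzen window into the lower bound. One may put the perturbation in the noise instead, by requiring $f_\rho\in\HH$ and allowing the noise laws $P*\nu$ with $P\in\PP$ and $\nu$ supported in $[-a,a]$. The three theorems remain true. For Theorem \ref{upper} one conditions on the additional noise. For Theorem \ref{lower} one takes the sets $\XX_j$ in the proof to be single points and adds the truncated variables $\zeta$ to the noise.
\end{remark}

The next result evaluates the learnable information. Part (a) is a form of Huber's minimax theorem \cite{HR}. Part (b) combines it with the idea of minimizing Fisher information over a confidence set \cite{Donoho}. Let
$$\varrho(Q,Q')=\sup_E\big|\sqrt{Q(E)}-\sqrt{Q'(E)}\big|,$$
where $E$ runs over the intervals of $\RR$.

\begin{theorem}\label{evaluate}
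(a) If $\PP$ is convex, then $J_n(\PP,h)=\inf_{P\in\PP}\II(P_h)$ for all $n$.

(b) Let $n\ge1$, $h>0$ and $\tau_n=C\sqrt{\log(2n)/n}$. There is one score learner of size $n$ that, for every noise law $P$, attains at $P_h$ the value
$$\II_n(P,h)=\inf\big\{\II(\widetilde P_h):\ \widetilde P\hbox{ a law on }\RR,\ \varrho(\widetilde P_h,P_h)\le\tau_n\big\}.$$
\end{theorem}

With these learners, Theorem \ref{upper} gives a single algorithm for all noise laws. To state its rates, set $\II(P)=\infty$ when $P$ has no absolutely continuous density. We say that $P$, with distribution function $F$, has a \emph{singularity of order} $\alpha\in[0,2)$ if at some point $t_0$, as $t\downarrow0$,
$$F(t_0+t)-F(t_0)=(c_++o(1))t^\alpha,\qquad F(t_0)-F(t_0-t)=(c_-+o(1))t^\alpha,$$
where $c_++c_->0$, and $c_+\ne c_-$ if $\alpha=1$. An atom has order $0$, a jump of the density has order $1$, and a gamma law of shape $\alpha<2$ has order $\alpha$. Nothing is assumed away from $t_0$.

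\begin{corollary}\label{rates}
Assume $f_\rho\in\HH$ and $\log\mathcal N_m(\HH,u)\le A_pu^{-p}$ for all $m$ and $u$, with $p,A_p>0$. Fix $\delta$, and use the algorithm of Theorem \ref{upper}(a) with $r_0=M/m$ and the learners of Theorem \ref{evaluate}(b). For every noise law $P$, every finite $I\in(0,\II(P)]$ and all large even $m$, we have with confidence $1-\delta$
$$\Var[f_\bz(X)-f_\rho(X)]\le C_p\Big(\frac{A_p}{mI}\Big)^{\frac2{2+p}} .$$
If $P$ has a singularity of order $\alpha$, then with confidence $1-\delta$
$$\Var[f_\bz(X)-f_\rho(X)]=O\big(m^{-\frac2{\alpha+p}}+m^{-1}\log^2m\big).$$
\end{corollary}

The first rate is the minimax rate for Gaussian noise \cite{YB}. The exponent $2/(\alpha+p)$ is the optimal one for H\"older classes with one-sided errors \cite{HVK,JMR}. For comparison, the variance bound in \cite{HFWZ} is of order $m^{-1/(1+p)}$ for bounded outputs, in a setting where the noise may depend on the input.

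The learnable information cannot be replaced by the Fisher information in Theorem \ref{char}, as the following example shows.

\begin{example}\label{gap}
Choose $b$ with $\int_{|x|>b}K\le1/100$. Let $\PP_k$ consist of the uniform laws on $k$ points whose mutual distances exceed $8b$. For $0<h\le1$ and $n\ge1$,
$$\II(P_h)\asymp h^{-2}\ \hbox{ for all }P\in\PP_k,\qquad J_n(\PP_k,h)\asymp h^{-2}\min\{1,n/k\}.$$
Hence, with $d=\max\{d_\HH(r),1\}$, we have $m^*\asymp d/\eta+\sqrt{kd/\eta}$ for the family $\PP_k$, while $m^*\asymp d/\eta$ for each single member of it.
\end{example}

\section{Technical Difficulties and New Ideas}\label{ideas}

There are three obstacles. First, the errors of an approximate predictor do not have law $P$, and a score learner may behave arbitrarily on any other law. Second, a large value of $\Gamma(\psi,P_h)$ concerns infinitesimal shifts only, and $\psi$ may be far from the true score. Third, a regression algorithm may use its data jointly in any way, whereas a score is a function of one variable. We treat these in turn.

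We shall use Fan's minimax theorem \cite{KyFan} in the following form. Let a real function be concave and upper semicontinuous in a first variable, ranging over a compact convex set, and convex in a second variable, ranging over a convex set. Then $\max\inf=\inf\max$.

\subsection{Exact deconvolution by adding noise}

\begin{lemma}\label{exist}
A window satisfying (\ref{window}) exists.
\end{lemma}

\begin{proof}
The function $\phi(z)=\prod_{l\ge1}\big(\sin(zl^{-3/2})/(zl^{-3/2})\big)^2$ is entire, even and nonnegative on $\RR$. We have $|\sin z/z|\le e^{|\mathrm{Im}\,z|}\min\{1,1/|z|\}$. Using the second term of the minimum when $l^{3/2}\le|x|/e$ gives
$$|\phi(x+iy)|\le C\exp\{C|y|-c|x|^{2/3}\}.$$
Put $K_0(x)=\int e^{-\sqrt{|x-t|}}\phi(t)\,dt$. It has the entire extension $K_0(x+z)=\int e^{-\sqrt{|x-t|}}\phi(t+z)\,dt$. Since $\big|\sqrt{|x-t|}-\sqrt{|x|}\big|\le\sqrt{|t|}$, we obtain $K_0(x)\asymp e^{-\sqrt{|x|}}$ and $|K_0(x+z)|\le Ce^{C|z|}K_0(x)$. Cauchy's estimate on $|z|=j$ gives $|K_0^{(j)}|\le C_1^jK_0$ for a constant $C_1$. Take $K$ to be $K_0(x/C_1)$, normalized to have integral one.
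\end{proof}

The purpose of (\ref{window}) is that every small perturbation can be completed to $K_h$ exactly, by adding independent noise from the set
$$\Omega_h=\Big\{K_h+\sum_{j\ge1}c_jh^jK_h^{(j)}:\ c_j\in\RR,\ |c_j|\le3^{-j}\Big\}.$$

\begin{lemma}\label{deconv}
(a) Every $\omega\in\Omega_h$ is a probability density with $\frac12K_h\le\omega\le\frac32K_h$ and $|\omega'|\le\frac3{2h}K_h$.

(b) For every probability measure $\nu$ on $[-h/8,h/8]$ there is $\omega\in\Omega_h$ with $\nu*\omega=K_h$.

(c) There is $\Omega_h^0\subset\Omega_h$ with $\log|\Omega_h^0|\le C\log^2(2m)$ such that, for every $\omega\in\Omega_h$, some $\widetilde\omega\in\Omega^0_h$ satisfies $|\omega-\widetilde\omega|\le K_h/(100m)$ and $|\omega'-\widetilde\omega'|\le K_h/(100mh)$.
\end{lemma}

\begin{proof}
Part (a) follows from $|h^jK_h^{(j)}|\le K_h$, $\int K_h^{(j)}=0$ and $\sum_{j\ge1}3^{-j}=1/2$.

For (b), write $V(z)=\int e^{-zy/h}d\nu(y)=\sum_l v_lz^l$. Taylor's formula gives $\nu*K_h^{(j)}=\sum_lv_lh^lK_h^{(j+l)}$. On $|z|\le3$ we have $|V-1|\le e^{3/8}-1<1/2$, and so $|1/V-1|<1$. By Cauchy's estimate, $1/V=1+\sum_{j\ge1}c_jz^j$ with real $c_j$ and $|c_j|\le3^{-j}$. These coefficients define $\omega$. The double series for $\nu*\omega$ converges absolutely, and it sums to $K_h$ because $V\cdot(1/V)=1$.

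For (c), let $l=\lceil\log_2(100m)\rceil$. Discard the terms with $j>l$, and round the other $c_j$ toward zero to multiples of $3^{-l}$. There are at most $3^{l^2}$ outcomes. The total change in the coefficients is at most $(l+\frac12)3^{-l}\le2^{-l}\le1/(100m)$.
\end{proof}

\subsection{From a score to a locally convex risk}

For $|\psi|\le1/h$ and $\omega\in\Omega_h$, define
\begin{equation}\label{wdef}
w_{\psi,\omega}(y)=\int\psi(y+t)\,\omega(t)\,dt .
\end{equation}
Then $|w_{\psi,\omega}|\le1/h$ and $|w_{\psi,\omega}'|\le3/(2h^2)$. The next lemma shows that one of these functions is the derivative of a loss whose risk, under the unsmoothed noise, is strongly convex on an interval of length $h/4$.

\begin{lemma}\label{monotone}
Let $q$ be the density of $P_h$. Suppose $|\psi|\le1/h$ and $\Gamma(\psi,P_h)\ge J\ge1/(mh^2)$, and put $\sigma=-\int\psi q'$. Then $\sigma\ge J/2$, and there is $\omega\in\Omega_h^0$ such that $w=w_{\psi,\omega}$ satisfies
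$$\frac d{dv}\E\,w(\varepsilon+v)\ge\frac{2\sigma}3,\qquad \E\,w(\varepsilon+v)^2\le4\sigma\qquad\hbox{for all }|v|\le h/8 .$$
\end{lemma}

\begin{proof}
By (\ref{gain}), $2\sigma-\int\psi^2q\ge J$. Hence $\sigma\ge J/2$ and $\int\psi^2q\le2\sigma$. For $\omega\in\Omega_h$, the derivative in question equals
$$s(\omega,v)=-\int\psi(y)\,(P*\omega')(y-v)\,dy .$$
Given a probability measure $\nu$ on $[-h/8,h/8]$, the kernel $\omega$ from Lemma \ref{deconv}(b) satisfies $\int s(\omega,v)\,d\nu(v)=-\int\psi\,(P*\omega*\nu)'=\sigma$. The integral $\int s(\omega,v)\,d\nu(v)$ is affine in $\nu$. It is affine and continuous in the coefficients $(c_j)$, which range over a compact convex set. By the minimax theorem, one $\omega\in\Omega_h$ has $s(\omega,v)\ge\sigma$ for all $|v|\le h/8$. Passing to $\Omega_h^0$ changes $s$ by at most $1/(100mh^2)\le\sigma/50$.

Finally, $q(y-v)\le e^{|v|/h}q(y)$. Jensen's inequality and Lemma \ref{deconv}(a) therefore give $\E\,w(\varepsilon+v)^2\le\frac32e^{1/8}\int\psi^2q\le4\sigma$.
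\end{proof}

\subsection{From a test to a score by U-statistics}

The converse rests on the next lemma. It turns an arbitrary test for a common shift of $k$ observations into a score. The gain per observation is of order $1/k$, and the number of additional observations is only linear in $k$. We write $\one=(1,\dots,1)$.

\begin{lemma}\label{testscore}
Let $u=\lambda h$ with $\lambda\ge1$, let $Q=P_h$, and let $Z\in\RR^k$ have independent coordinates with law $Q*K_h$. Suppose that $T:\RR^k\to[0,1]$ satisfies
$$\E\,T(Z+u\one)-\E\,T(Z-u\one)\ge1/2 .$$
Put $N=\lceil1024\lambda^2k\rceil$. There is a rule, not depending on $P$, that uses $T$ and $N+1$ independent observations from $Q$ and returns $\psi$ with $\Gamma(\psi,Q)\ge1/(256ku^2)$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
By averaging over permutations we may take $T$ symmetric. Define
$$F(z)=\int_{-u}^uT(z+v\one)\,dv,\qquad G=F*K_h^{\otimes k},\qquad B=\sum_{i=1}^k\partial_iG .$$
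The functions $F$ and $G$ take values in $[0,2u]$, so their variances are at most $u^2$. With $\overline T=T*K_h^{\otimes k}$ we have $B(y)=\overline T(y+u\one)-\overline T(y-u\one)$. Thus $|B|\le1$, and $\E B\ge1/2$ under $Q^{\otimes k}$.

Let $Y_0,\dots,Y_N$ be the observations. Let $\varphi(y)$ be the average of $G(y,Y_{i_1},\dots,Y_{i_{k-1}})$ over all subsets of $\{1,\dots,N\}$ of size $k-1$. Put $x=k/N$.

We use Hoeffding decompositions \cite{Hoeffding}, indexed by $A\subset\{1,\dots,k\}$. They are taken with respect to $Q*K_h$ for $F$, and with respect to $Q$ for the other functions. Convolution with $K_h$ preserves constants and means, so $G_A=F_A*K_h^{\otimes k}$. By $|K_h'|\le K_h/h$ and Jensen's inequality,
\begin{equation}\label{derivative}
\|\partial_iG_A\|_2\le h^{-1}\|F_A\|_2 .
\end{equation}

\emph{The slope of $\varphi$.} The number $U=\int\varphi'\,dQ$ is a U-statistic with kernel $g=\int\partial_1G(y,\cdot)\,dQ(y)$ of order $k-1$. Its mean is $\E B/k\ge1/(2k)$. Let $g_j$ be the canonical kernel of order $j$ of $g$, and let $|A|=j$ with $1\le j\le k-1$.

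For $i\notin A$, the component $(\partial_iG)_A$ is $g_j(y_A)$. To treat $i\in A$, note that $\partial_iG_{A'}$ vanishes unless $i\in A'$, and that it then has components only at $A'$ and $A'\setminus\{i\}$. So for $i\in A$ we have $(\partial_iG)_A=(\partial_iG_A)_A$. It follows that
$$(k-j)\,g_j(y_A)=B_A-\sum_{i\in A}(\partial_iG_A)_A .$$
We take squared norms, apply (\ref{derivative}) and sum over $|A|=j$. This gives
$$(k-j)^2\binom kj\|g_j\|_2^2\le2+2j^2\lambda^2\le4j^2\lambda^2 .$$
Now $\binom{k-1}j=\frac{k-j}k\binom kj$ and $\binom kj/\binom Nj\le x^j$. Hence
$$\Var[U]=\sum_{j=1}^{k-1}\binom{k-1}j^2\binom Nj^{-1}\|g_j\|_2^2\le\frac{4\lambda^2}{k^2}\sum_{j\ge1}j^2x^j\le\frac{8\lambda^2x}{k^2}.$$
By Chebyshev's inequality, $\Prob\{U<1/(4k)\}\le128\lambda^2x\le1/8$.

\emph{The size of $\varphi$.} Let $G_j$ be the canonical kernel of order $j$ of $G$. By orthogonality and $\binom{k-1}j=\frac{j+1}k\binom k{j+1}$,
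\begin{align*}
\E\,\Var_Q[\varphi]&=\sum_{j=0}^{k-1}\binom{k-1}j^2\binom Nj^{-1}\|G_{j+1}\|_2^2\\
&\le\frac1k\sum_{j=0}^{k-1}(j+1)x^j\binom k{j+1}\|G_{j+1}\|_2^2\le\frac{\Var[G]}k\le\frac{u^2}k .
\end{align*}
So $\varphi_0=\varphi-\varphi(Y_0)$ has $\E\int\varphi_0^2\,dQ\le2u^2/k$, and $\int\varphi_0^2\,dQ\le16u^2/k$ with probability at least $7/8$.

Return $\psi=t\varphi_0$ with $t=1/(64u^2)$. With probability at least $3/4$,
$$\Gamma(\psi,Q)=2tU-t^2\int\varphi_0^2\,dQ\ge\frac t{2k}-\frac{16t^2u^2}k=\frac1{256ku^2}.\qedhere$$
\end{proof}

\section{Sample Error Estimates}\label{sample}

We now construct the algorithms of Theorem \ref{upper}. They do not compare estimated entropies of different predictors. Instead, each predictor learns losses from its own errors, and is then asked to show on fresh data that these losses detect shifts in every large region of the input space. A wrong predictor cannot do so with any loss. The score learner therefore has to succeed for one good predictor only, and a success probability of $1/2$ is enough. Errors on two regions of the input space are also compared in \cite{CS}, by means of interval counts. The product form of our test is in the spirit of \cite{Catoni}.

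Fix $u\in\UU$, and put $h=16u$ and $N=\mathcal N_m(\HH,u/64)$. Using the inputs only, choose a set $\mathcal G\subset\HH$ with at most $N$ elements, and for each $f\in\HH$ an element $g_f\in\mathcal G$ with $\max_i|f(x_i)-g_f(x_i)|\le u/64$. Select $R$ disjoint blocks of $n$ indices from $\{1,\dots,m/2\}$. The indices $i>m/2$ are called testing indices.

\medskip\noindent\emph{Learning.} For each $g\in\mathcal G$, each block and each $\omega\in\Omega_h^0$, do the following. Add independent noise with density $\omega$ to the errors $y_i-g(x_i)$ of the block, permute them at random, and run the score learner for $u$. Clip the output $\psi$ to $[-1/h,1/h]$. By (\ref{gain}), clipping does not decrease $\Gamma(\psi,P_h)$. Let $W_g$ be the set of all functions (\ref{wdef}) formed from one of these outputs and one kernel in $\Omega_h^0$. Then $|W_g|\le R|\Omega_h^0|^2$.

\medskip\noindent\emph{Testing.} Let $\mathcal T=\frac u8\mathbb Z\cap[-2M,2M]$ and
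\begin{equation}\label{Lambda}
\Lambda=\log\big(8S\delta^{-1}(m+1)^2N^2|\mathcal T|R|\Omega_h^0|^2\big)\le C(\log N+L^2).
\end{equation}
For $g,g'\in\mathcal G$ and $t\in\mathcal T$, define two disjoint sets of testing indices by
$$\mathcal A^\pm(g,g',t)=\big\{i>m/2:\ \pm\big((g'-g)(x_i)-t\big)\in[3u/8,9u/8]\big\}.$$
Suppose both have at least $\ell$ elements. Let $i_1,\dots,i_\ell$ be the first elements of $\mathcal A^-$ and $j_1,\dots,j_\ell$ those of $\mathcal A^+$. With $e_i=y_i-g(x_i)$, $w\in W_g$ and $v,v'\in[u/4,5u/4]$, put
$$\Pi(v,v')=\prod_{s=1}^\ell\big(1+\xi_s(v,v')\big),\qquad \xi_s(v,v')=\frac u{128}\big[w(e_{i_s}+v)-w(e_{j_s}-v')\big].$$
Note that $|\xi_s|\le1/1024$.

\begin{definition}
The function $g$ \emph{passes at level} $\ell$ if there is $w\in W_g$ such that $\inf_{v,v'}\Pi(v,v')\ge e^\Lambda$ for all $(g',t)$ for which both sets $\mathcal A^\pm(g,g',t)$ have at least $\ell$ elements. Let $\widehat\ell(g)$ be the smallest such integer $\ell\ge1$, and put
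$$\widehat\pi_u(f)=\min\big\{1,(\widehat\ell(g_f)+\Lambda)/m\big\},\qquad f\in\HH .$$
\end{definition}

Every $g$ passes vacuously at level $m$, so $\widehat\ell(g)\le m$.

In the next two lemmas we assume $a\le u/32$ and condition on the inputs. Let $f^\circ\in\HH$ be within $a$ of $f_\rho$, and write $g^\circ=g_{f^\circ}$. Almost surely,
\begin{equation}\label{close}
|f_\rho(x_i)-g^\circ(x_i)|\le u/16,\qquad i=1,\dots,m .
\end{equation}

\begin{lemma}\label{sound}
With confidence $1-\delta/(4S)$, for all $g\in\mathcal G$ and $t\in\mathcal T$, one of the sets $\mathcal A^\pm(g,g^\circ,t)$ has fewer than $\widehat\ell(g)$ elements.
\end{lemma}

\begin{proof}
Condition also on the learning step. Fix $g$, $t$, $w\in W_g$ and $\ell$ such that both sets have at least $\ell$ elements. Put $\Delta_i=f_\rho(x_i)-g(x_i)$, so that $e_i=\varepsilon_i+\Delta_i$. By (\ref{close}), the numbers
$$v_s=\Delta_{j_s}-t,\qquad v_s'=t-\Delta_{i_s}$$
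lie in $[u/4,5u/4]$. Let $\overline\xi_s=\ell^{-1}\sum_{l=1}^\ell\xi_s(v_l,v_l')$. By the inequality of arithmetic and geometric means,
$$\inf_{v,v'}\Pi(v,v')\le\prod_{l=1}^\ell\Pi(v_l,v_l')^{1/\ell}\le\prod_{s=1}^\ell(1+\overline\xi_s).$$
Write $\overline w(v)=\E\,w(\varepsilon+v)$. Exchanging $s$ and $l$ shows that
$$\sum_s\E\,\overline\xi_s=\frac u{128\ell}\sum_{s,l}\big[\overline w(t+v_l-v_s')-\overline w(t+v_s-v_l')\big]=0 .$$
The variables $\overline\xi_s$ are independent, so $\E\prod_s(1+\overline\xi_s)\le\exp\{\sum_s\E\overline\xi_s\}=1$. By Markov's inequality, $\inf\Pi\ge e^\Lambda$ has probability at most $e^{-\Lambda}$. By a union bound over $(g,t,w,\ell)$, with the stated confidence no test with $g'=g^\circ$ succeeds. Since $g$ passes at level $\widehat\ell(g)$, the conclusion follows.
\end{proof}

Lemma \ref{sound} uses no property of $P$ or of the learners. For the opposite direction we need a result of Han and Niles-Weed \cite[Theorem 1.2]{HN}. Let $Q_1,\dots,Q_n$ be probability measures with average $\overline Q$, and suppose $\chi^2(Q_i\|Q_j)\le\beta$ for all $i,j$. Let $\mathbb Q$ be the law of independent draws from $Q_1,\dots,Q_n$, listed in uniformly random order. Then
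\begin{equation}\label{permutation}
\chi^2\big(\mathbb Q\,\|\,\overline Q^{\otimes n}\big)\le10\sum_{l=2}^n\beta^l .
\end{equation}

\begin{lemma}\label{complete}
With confidence $1-\delta/(2S)$ we have $\widehat\pi_u(f^\circ)\le C\pi(u)$.
\end{lemma}

\begin{proof}
Write $J=J(u)\le h^{-2}$. We may assume $J\ge1/(mh^2)$, since otherwise $\pi(u)=1$. Put $\Delta_i=f_\rho(x_i)-g^\circ(x_i)$. By (\ref{close}), $|\Delta_i|\le h/256$.

We first show that each block yields a function $\psi$ with $\Gamma(\psi,P_h)\ge J$ with probability at least $0.49$. This is clear if $n=0$. Otherwise let $\nu$ be the empirical law of the $\Delta_i$ in the block, and take $\omega\in\Omega_h$ with $\nu*\omega=K_h$. If noise with density $\omega$ is added, the errors have densities $(P*\omega)(\cdot-\Delta_i)$, whose average is the density of $P_h$. By Lemma \ref{deconv}(a), $\log(P*\omega)$ is $3/h$-Lipschitz. So any two of these densities have ratio at most $e^{3/128}$, and (\ref{permutation}) applies with $\beta=10^{-3}$. The permuted errors are therefore within $1/200$ of $P_h^{\otimes n}$ in total variation. Replacing $\omega$ by its approximation in $\Omega_h^0$ costs at most another $1/200$. This proves the claim.

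The blocks are independent, and $0.51^R\le\delta/(4S)$. Outside an event of this probability, $W_{g^\circ}$ contains a function $w$ as in Lemma \ref{monotone}. Condition on the learning step, fix this $w$, and let
$$\ell=\big\lceil10^6(2\Lambda+1)/(h^2J)\big\rceil .$$
Consider a test of $g^\circ$ at level $\ell$, with fixed $g',t,v,v'$. The shifts $\Delta_{i_s}+v$ and $\Delta_{j_s}-v'$ lie in $[-h/8,h/8]$, and the first exceeds the second by at least $3u/8$. Lemma \ref{monotone} gives
$$\E\,\xi_s\ge\frac{\sigma u^2}{512},\qquad\E\,\xi_s^2\le\frac{\sigma u^2}{1024}.$$
We have $(1+\xi)^{-1}=1-\xi+\xi^2/(1+\xi)$ and $\sigma u^2\ge h^2J/512$. Hence
$$\E(1+\xi_s)^{-1}\le1-\frac{\sigma u^2}{1100}\le\exp\{-10^{-6}h^2J\}.$$
Markov's inequality applied to $1/\Pi$ gives $\Prob\{\Pi(v,v')<e^{\Lambda+1}\}\le e^{-\Lambda}$.

Take a union bound over $g'$, $t$ and the $(m+1)^2$ pairs $(v,v')$ of a grid with mesh $u/m$. Its total probability is at most $\delta/(4S)$. Since $|w'|\le3/(2h^2)$ and a test has at most $m$ factors, $\log\Pi$ changes by less than $1$ between any pair $(v,v')$ and the nearest grid point. So $g^\circ$ passes at level $\ell$, and $\widehat\ell(g^\circ)+\Lambda\le C\Lambda/(h^2J)$. The conclusion follows from (\ref{Lambda}).
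\end{proof}

To pass from the sample to $\rho_X$ we use a standard symmetrization with a margin (compare \cite{AB}). From now on the inputs are random again. We write $D_f=f^\circ-f$.

\begin{lemma}\label{symm}
Let $E$ be a closed interval. With confidence $1-2Ne^{-\Lambda}$, for all $f\in\HH$,
$$\frac m2\,\rho_X\{D_f\in E\}\le8\Big(\#\big\{i>m/2:\dist(D_f(x_i),E)\le u/32\big\}+\Lambda\Big).$$
\end{lemma}

\begin{proof}
Suppose that some $f$ violates the inequality, and draw $m/2$ new inputs. The left side exceeds $8$. By Chebyshev's inequality, with probability at least $1/2$ the number of new inputs with $D_f\in E$ is at least half of its mean.

Take a $u/64$-net of $\HH$ with at most $N$ elements on the set of new and testing inputs, and let $\widetilde f$ approximate $f$. Let $k'$ and $k$ count the new and the testing inputs with $\dist(D_{\widetilde f},E)\le u/64$. Then $k'-4k>4\Lambda$.

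Now pair the two samples and swap each pair independently with probability $1/2$. This changes neither their joint law nor the net. For fixed $\widetilde f$, the expectation of $e^{(k'-4k)/4}$ over the swaps is at most $1$, because $e^{1/4}+e^{-1}<2$. Markov's inequality and a union bound over the net finish the proof.
\end{proof}

\begin{prop}\label{profile}
Under the assumptions of Theorem \ref{upper}, the following holds with confidence $1-\delta$. For every $u\in\UU$ with $u\ge32a$, we have $\widehat\pi_u(f^\circ)\le C\pi(u)$ and
\begin{equation}\label{honest}
\Prob\big\{u<|D_f(X)-D_f(X')|\le2u\big\}\le384\,\widehat\pi_u(f),\qquad\forall f\in\HH .
\end{equation}
\end{prop}

\begin{proof}
Fix such a scale $u$. For $t\in\mathcal T$ let
$$\XX_t^\pm=\big\{x:\ \pm(D_f(x)-t)\in[7u/16,17u/16]\big\}.$$
Apply Lemmas \ref{sound} and \ref{complete}, and apply Lemma \ref{symm} to the $2|\mathcal T|$ intervals that define these sets. The total failure probability is at most $\delta/S$.

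At the sample points, $D_f$ and $g^\circ-g_f$ differ by at most $u/32$. So the indices counted in Lemma \ref{symm} for $\XX_t^\pm$ belong to $\mathcal A^\pm(g_f,g^\circ,t)$. Lemma \ref{sound} then gives
$$\min\{\rho_X(\XX_t^-),\rho_X(\XX_t^+)\}\le16\,\widehat\pi_u(f).$$
If $D_f(x')-D_f(x)\in(u,2u]$, choose $t\in\mathcal T$ within $u/16$ of the midpoint of these two values. Then $x\in\XX_t^-$ and $x'\in\XX_t^+$. Each point belongs to at most six sets of each sign. Hence the left side of (\ref{honest}) is at most
$$2\sum_t\rho_X(\XX_t^-)\rho_X(\XX_t^+)\le32\,\widehat\pi_u(f)\sum_t\big(\rho_X(\XX_t^-)+\rho_X(\XX_t^+)\big)\le384\,\widehat\pi_u(f).$$
A union bound over the $S$ scales completes the proof.
\end{proof}

\section{Proof of Main Results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{upper}]
We work on the event of Proposition \ref{profile}. Sums over $u$ are taken in $\UU$. Let $r_1$ be the smallest element of $\UU$ that is at least $32a$, or $r_1=4M$ if there is none. Either $r_1=\min\UU<2r_0$ or $r_1\le64a$. Note that $|D_f(X)-D_f(X')|\le4M$. Each $\widehat\pi_u$ takes finitely many values, so the minimizers below exist.

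(a) Let $f_\bz$ minimize $\sum_uu^2\widehat\pi_u(f)$ over $\HH$. By (\ref{honest}) and comparison with $f^\circ$,
\begin{align*}
2\Var[D_{f_\bz}(X)]=\E\big[D_{f_\bz}(X)-D_{f_\bz}(X')\big]^2
&\le r_1^2+1536\sum_uu^2\widehat\pi_u(f^\circ)\\
&\le Cr_1^2+C\sum_uu^2\pi(u).
\end{align*}
In the last step we used $\widehat\pi_u\le1$ for $u<r_1$. Since $\Var[f_\bz-f_\rho]\le2\Var[D_{f_\bz}]+2a^2$, part (a) follows.

(b) Let $\widehat r(f)$ be the smallest $r'\in\UU\cup\{4M\}$ with $384\sum_{u\ge r'}\widehat\pi_u(f)\le\eta$, and let $f_\bz$ minimize $\widehat r$. Put $r_2=\max\{r,r_1\}\le r+64a$. The assumption on $r$ gives $\widehat r(f_\bz)\le\widehat r(f^\circ)\le r_2$. Summing (\ref{honest}) over $u\ge r_2$, we obtain $\Prob\{|D_{f_\bz}(X)-D_{f_\bz}(X')|>r_2\}\le\eta$. Replacing $f^\circ$ by $f_\rho$ costs at most $2a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We apply the algorithm to a cube of regression problems, as in Assouad's method \cite{Assouad}, and simulate all coordinates but one. This produces a test to which Lemma \ref{testscore} applies.

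Put $h=u/\lambda$, and let $\zeta$ have density $K_h*K_h$. By (\ref{window}) there is $t_*=Ch\log^2(2m)$ with $m\,\Prob\{|\zeta|>t_*\}\le10^{-3}$. Put $a=t_*+h$. The conditions on $\lambda$ and $u$ ensure that $\lambda\ge2$ and
\begin{equation}\label{margin}
r+\kappa a+2t_*<u .
\end{equation}

\emph{The cube.} We may assume $d_\HH(u)\ge2$. Take any integer $d$ with $1\le d\le d_\HH(u)-1$, and shattered points $\bar x_0,\dots,\bar x_d$ with levels $b_0,\dots,b_d$. The convex hull of the value vectors of the shattering functions contains $\prod_j[b_j-u,b_j+u]$, as one sees by comparing support functions. So for every $\theta\in\{\pm1\}^{d+1}$ there is $f_\theta\in\HH$ with $f_\theta(\bar x_j)=b_j+\theta_ju$ for all $j$.

Choose disjoint finite sets $\XX_j$ near $\bar x_j$ on which $|f_\theta-f_\theta(\bar x_j)|\le h$ for all $\theta$. Put $\mu=100\eta\le1/2$. Let $\rho_X$ be uniform on each $\XX_j$, with mass $1-\mu$ on $\XX_0$ and mass $\mu/d$ on each of the others. As $\XX$ has no isolated points, the sets can be taken so large that $m$ inputs are distinct with probability at least $1-10^{-3}$.

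Let $\theta_0=1$, and let $\theta_1,\dots,\theta_d$ be independent uniform signs. With independent copies $\zeta(x)$ of $\zeta$, define
$$f_\rho(x)=b_j+\theta_ju+\zeta(x)1_{\{|\zeta(x)|\le t_*\}},\qquad x\in\XX_j .$$
Every realization has approximation error at most $a$. Let the noise law be any $P\in\PP$.

\emph{Recovering one sign.} Draw $j$ uniformly from $\{1,\dots,d\}$, and draw $X$ and $X'$ uniformly from $\XX_j$ and $\XX_0$. Let $\widehat\theta$ be the sign of $f_\bz(X)-f_\bz(X')-b_j+b_0+u$. By (\ref{margin}), $\widehat\theta=\theta_j$ unless
$$|(f_\bz-f_\rho)(X)-(f_\bz-f_\rho)(X')|>r+\kappa a .$$
When $\Err(f_\bz,r+\kappa a)\le\eta$, this has conditional probability at most $\eta/(2\mu(1-\mu))\le0.01$. Thus $\Prob\{\widehat\theta\ne\theta_j\}\le0.06$.

Consider the modified experiment in which an input $x_i\in\XX_l$ has output $b_l+\theta_lu+Z_i$, where the $Z_i$ are independent with law $P_h*K_h$. The two experiments can be coupled so that they agree unless an input is repeated or a truncation occurs at a sampled input. So in the modified experiment $\Prob\{\widehat\theta\ne\theta_j\}\le0.062$. Let
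$$k=\lfloor100m\mu/d\rfloor\le50m .$$
By Markov's inequality, more than $k$ inputs fall in $\XX_j$ with probability at most $0.01$.

\emph{The learner.} Given $m$ observations from $P_h$, add independent noise with density $K_h$ to each. Use them to simulate the whole modified experiment, including $j,X,X'$ and the randomness of the algorithm, except for $\theta_j$ and the outputs at inputs in $\XX_j$. This requires no knowledge of $P$.

Define $T(z_1,\dots,z_k)$ to be the indicator of $\widehat\theta=1$ when the missing outputs are set equal to $b_j+z_1,b_j+z_2,\dots$ in order. If more than $k$ outputs are missing, put $T=0$. For $Z$ as in Lemma \ref{testscore}, independent of the simulation, let $\beta$ be the expectation of $T(Z+u\one)-T(Z-u\one)$ over $Z$ alone. Then $\beta\le1$, and the bounds above say that $\frac12\E(1-\beta)\le0.072$. Hence $\beta\ge1/2$ with probability at least $0.7$. In particular $k\ge1$.

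Now apply the rule of Lemma \ref{testscore} to $T$ and new observations. The resulting learner has size at most $C\lambda^2m$ and succeeds with probability at least $0.7\cdot0.75>1/2$. So for every $P\in\PP$ it attains at $P_h$ the value $1/(256ku^2)\ge cd/(m\eta u^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
(a) Consider $c_1\HH$ with $M=c_1\le1/32$. If $r>16c_1$, any fixed element of $c_1\HH$ is accurate enough. Otherwise take $r_0=r/16$, $\delta=1/20$ and $m=2\lceil C_2L_*^3\rceil m^*$, where $C_2$ is a large constant. Then $16u\in[r,1]$ for all $u\in\UU$. Moreover $S,R\le CL_*$, so that $n\ge m^*$, and $L\le C(L_*+\log C_2)$.

Choose learners that attain $J(u)=\frac12J_{m^*}(\PP,16u)$ for all $P\in\PP$. If $c_1$ is a small enough constant, (\ref{abch}) gives
$$\log\mathcal N_m(c_1\HH,u/64)\le C\big(1+d_\HH(16u)\big)L^2 .$$
By (\ref{equation}), $\sum_u\pi(u)\le CSL^2\eta\,m^*/m$. For $C_2$ large, Theorem \ref{upper}(b) therefore applies at the scale $\min\UU\le r$.

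(b) Suppose that $\HH'=(\lambda/u_0)\HH$ is learnable from $m\le m^*$ observations. For $h\in[r,1]$, put $u=\lambda h\ge2r$. Since $u_0\le1$, we have $d_{\HH'}(u)=d_\HH(u_0h)\ge\max\{d_\HH(h),2\}$. Theorem \ref{lower} gives
$$\lambda^2m\,\eta\,h^2J_{\lceil C\lambda^2m\rceil}(\PP,h)\ge c\max\{d_\HH(h),1\}.$$
As $J_n$ is nondecreasing in $n$, condition (\ref{equation}) holds at a sample size at most $C\lambda^2m$. Thus $m^*\le C\lambda^2m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{evaluate}]
(a) The set $\{|\psi|\le1/h\}\subset L^\infty(\RR)$ is convex and weak$^*$ compact. On it, $\Gamma(\cdot,P_h)$ is concave and upper semicontinuous, with maximum $\II(P_h)$. Also $\Gamma(\psi,P_h)$ is affine in $P$. By the minimax theorem, one function $\psi$ satisfies $\Gamma(\psi,P_h)\ge\inf_{\widetilde P\in\PP}\II(\widetilde P_h)$ for all $P\in\PP$. The learner returns this function. The opposite inequality follows from (\ref{gain}).

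(b) Let $\widehat Q$ be the empirical measure and $\tau=\tau_n/6$. The relative deviation inequalities for the class of intervals \cite{Vapnik} show that, with probability at least $1/2$, every interval $E$ satisfies
$$|\widehat Q(E)-P_h(E)|\le\tau\max\{\widehat Q(E),P_h(E)\}^{1/2}.$$
On this event $\varrho(\widehat Q,P_h)\le\tau$.

Fix a sequence that is dense in total variation in the set of all laws $\widetilde P_h$. Let $Q_0$ be its first member with $\varrho(Q_0,\widehat Q)\le2\tau$, and return $\psi=0$ if there is none. The family $\{\widetilde P:\varrho(\widetilde P_h,Q_0)\le3\tau\}$ is convex, because it is defined by linear inequalities. Return the function given by part (a) for this family. On the above event $Q_0$ exists, the family contains $P$, and each of its members has $\varrho(\widetilde P_h,P_h)\le6\tau$. Hence $\Gamma(\psi,P_h)\ge\II_n(P,h)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
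Here $L$ and $S$ are $O(\log m)$, and $\tau_n^2=O(m^{-1}\log^2m)$. We take $J(u)=\II_n(P,16u)$.

Fisher information is positive and weakly lower semicontinuous \cite[Section 4.4]{HR}. If $h_l\to h\ge0$ and $\varrho(Q_l,P_{h_l})\to0$, then $Q_l\to P_h$ weakly, where $P_0=P$. It follows that there are $c_0,h_0>0$ such that, for all large $n$, we have $\II_n(P,h)\ge c_0$ for $h\le32M$ and $\II_n(P,h)\ge I/2$ for $h\le h_0$. Therefore
$$\sum_uu^2\pi(u)\le\sum_u\min\Big\{u^2,\frac{2A_p(64/u)^p}{mI}\Big\}+O\Big(\frac{\log^3m}m\Big).$$
Summing the two geometric series proves the first bound.

Now let $P$ have a singularity of order $\alpha$. Put $\Phi(x)=c_+x^\alpha$ for $x>0$ and $\Phi(x)=-c_-|x|^\alpha$ for $x<0$, and let $\overline\Phi=\Phi*K$. Since $|F(t_0+t)-F(t_0)|\le C_P|t|^\alpha$ for all $t\ne0$, dominated convergence gives
$$h^{-\alpha}P_h\big(t_0+h(x,x+1]\big)\to\overline\Phi(x+1)-\overline\Phi(x)\qquad(h\to0).$$
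The limit is not constant in $x$. Otherwise $\overline\Phi$ would be affine on the integers, which contradicts $\overline\Phi(\pm x)=\pm(c_\pm+o(1))x^\alpha$ as $x\to\infty$. Fix two values of $x$ at which the limits differ.

For any law $Q$ and interval $E$, the Cauchy--Schwarz inequality gives $|\frac d{dt}Q(E+t)|\le\sqrt{Q(E+t)\II(Q)}$, and so
$$\big|\sqrt{Q(E+t)}-\sqrt{Q(E)}\big|\le\tfrac12|t|\sqrt{\II(Q)} .$$
Apply this to the two intervals and to any $Q$ in the definition of $\II_n(P,h)$. We get $\II_n(P,h)\ge c_Ph^{\alpha-2}$ for all small $h$ with $h^\alpha\ge C_P\tau_n^2$. In Theorem \ref{upper}(a), the smaller scales contribute $O(\tau_n^2)$, and the scales bounded away from zero contribute $O(L^2/m)$. The remaining scales contribute at most a constant times
$$\sum_u\min\Big\{u^2,\frac{u^{2-\alpha-p}}m\Big\}+\frac{L^2}m\sum_uu^{2-\alpha}=O\big(m^{-\frac2{\alpha+p}}+m^{-1}\log^2m\big).\qedhere$$
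\end{proof}

\begin{proof}[Proof of Example \ref{gap}]
For the lower bound on $J_n$ we may assume $n\le k$. Let $\chi$ be the odd piecewise linear function with $\chi(x)=x$ on $[0,2b]$, $\chi(x)=4b-x$ on $[2b,4b]$, and $\chi=0$ beyond. From observations $Y_i=\varepsilon_i+h\xi_i$ with $\xi_i\sim K$, form
$$\psi(y)=\frac th\sum_{i=1}^n\chi\Big(\frac{y-Y_i}h\Big),\qquad t=\frac1{32b^2}.$$
Let $a_1,\dots,a_k$ be the atoms. By their separation, for each $x$ at most one term of $\sum_j\chi'(x+(a_j-Y_i)/h)$ is nonzero. The integral of this sum against $K(x)\,dx$ is therefore at least $-1$, and it is at least $0.98$ when $|\xi_i|\le b$. With probability at least $3/4$, at most $0.04n$ indices have $|\xi_i|>b$. In that case $\int\psi'\,dP_h\ge0.9\,tn/(kh^2)$.

Every interval of length $8bh$ has $P_h$-measure at most $1/k$. Hence $\E\int\psi^2\,dP_h\le8b^2t^2n/(kh^2)$, and $\int\psi^2\,dP_h\le tn/(kh^2)$ with probability at least $3/4$. So the learner attains $0.8\,tn/(kh^2)$. Taking $n=k$ also shows that $\II(P_h)\asymp h^{-2}$.

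For the upper bound, let the $a_j$ be independent and uniform on $[2jD,(2j+1)D]$, where $D>\max\{8b,2k\}$. Take any learner and clip its output to $[-1/h,1/h]$. We have $\Gamma(\psi,P_h)=k^{-1}\sum_j\gamma(a_j)$, where $\gamma(x)=\Gamma(\psi,K_h(\cdot-x))\le h^{-2}$. Put $s=h^2(\psi*K_h)'$, so that $|s|\le1$. The Cauchy--Schwarz inequality gives $h^2\gamma\le2s-s^2$, and hence $e^{h^2\gamma/4}\le1+s/2$.

Condition on $\psi$ and on the labels and positions of the sampled atoms. The other atoms remain independent and uniform, and each has $\E\,s(a_j)\le2h/D$. So the sum of $h^2\gamma(a_j)$ over these atoms is at least $8$ with probability at most $e^{-2}(1+h/D)^k<1/2$. At most $n$ atoms are sampled, and it follows that $J_n(\PP_k,h)\le(n+8)/(kh^2)$.
\end{proof}

\section{Conclusion and Discussion}

We have shown that regression with unknown independent noise is governed by the learnable information of the Parzen smoothed noise, through condition (\ref{equation}). This gives a precise form to the idea behind MEE. Learning a descent direction for the error entropy is sufficient for regression at the optimal sample size, up to logarithms, and it is also necessary. Condition (\ref{equation}) also explains the role of the scaling parameter: information is needed at every width between the radius of the hypothesis space and the desired accuracy. When $f_\rho\in\HH$, inequality (\ref{honest}) provides in addition an error bound that is computed from the data and is valid for every noise law.

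The results have definite limits. Our algorithms search over nets and are not computationally efficient, and we do not claim that the plain minimizer of a Parzen entropy estimate achieves the same bounds. The lower bound concerns algorithms that work for all input distributions and tolerate approximation error. For a particular input distribution, or an exactly specified model, better rates may be possible. The variance bound of Theorem \ref{upper}(a) has no general converse here. It would be interesting to remove the logarithmic factors from Theorem \ref{char}, and to find the analogue of (\ref{equation}) when the noise depends on the input.

\begin{table}[ht]
\caption{Notation}
\begin{center}
\begin{tabular}{|l|l|}
\hline
notation & meaning\\ \hline
$K_h$, $P_h$ & window of width $h$, smoothed noise law $P*K_h$\\ \hline
$\II(Q)$, $\Gamma(\psi,Q)$ & Fisher information, the part of it captured by $\psi$\\ \hline
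$J_n(\PP,h)$ & learnable information\\ \hline
$\mathcal N_m(\HH,u)$, $d_\HH(u)$ & covering number, fat-shattering dimension\\ \hline
$a$, $f^\circ$ & approximation error, an approximant in $\HH$\\ \hline
$\Err(f,r)$ & probability of a pairwise error larger than $r$\\ \hline
$\UU,S,L,R,n$ & scales and parameters in (\ref{params})\\ \hline
$\Omega_h$, $\Omega_h^0$ & deconvolution kernels, a finite net of them\\ \hline
$\pi(u)$, $\widehat\pi_u(f)$ & theoretical and empirical error bounds at scale $u$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{thebibliography}{99}

\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, J. ACM 44 (1997).

\bibitem{AB} M. Anthony and P. L. Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.

\bibitem{Assouad} P. Assouad, Deux remarques sur l'estimation, C. R. Acad. Sci. Paris 296 (1983).

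\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart, A new method for estimation and model selection: $\rho$-estimation, Invent. Math. 207 (2017).

\bibitem{Bickel} P. J. Bickel, On adaptive estimation, Ann. Statist. 10 (1982).

\bibitem{Birge} L. Birg\'e, Approximation dans les espaces m\'etriques et th\'eorie de l'estimation, Z. Wahrsch. Verw. Gebiete 65 (1983).

\bibitem{Catoni} O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. H. Poincar\'e Probab. Statist. 48 (2012).

\bibitem{CS} S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.

\bibitem{CV} S. Compton and G. Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

\bibitem{Donoho} D. L. Donoho, One-sided inference about functionals of a density, Ann. Statist. 16 (1988).

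\bibitem{EP} D. Erdogmus and J. C. Principe, An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems, IEEE Trans. Signal Process. 50 (2002).

\bibitem{FHWZ} J. Fan, T. Hu, Q. Wu and D.-X. Zhou, Consistency analysis of an empirical minimum error entropy algorithm, Appl. Comput. Harmon. Anal. 41 (2016).

\bibitem{KyFan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953).

\bibitem{FKXS} O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth, Optimal convex $M$-estimation via score matching, arXiv:2403.16688.

\bibitem{GLP} S. Gupta, J. C. H. Lee and E. Price, Finite-sample symmetric mean estimation with Fisher information rate, arXiv:2306.16573.

\bibitem{HVK} P. Hall and I. Van Keilegom, Nonparametric ``regression'' when errors are positioned at end-points, Bernoulli 15 (2009).

\bibitem{HN} Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341, version of September 2024.

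\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948).

\bibitem{HFWZ} T. Hu, J. Fan, Q. Wu and D.-X. Zhou, Learning theory approach to minimum error entropy criterion, J. Mach. Learn. Res. 14 (2013); arXiv:1208.0848.

\bibitem{HR} P. J. Huber and E. M. Ronchetti, Robust Statistics, second edition, Wiley, 2009.

\bibitem{Hyv} A. Hyv\"arinen, Estimation of non-normalized statistical models by score matching, J. Mach. Learn. Res. 6 (2005).

\bibitem{JMR} M. Jirak, A. Meister and M. Rei{\ss}, Adaptive function estimation in nonparametric regression with one-sided errors, Ann. Statist. 42 (2014).

\bibitem{KW} W. Kengne and M. Wade, Deep regression learning from dependent observations with minimum error entropy principle, arXiv:2603.11138.

\bibitem{LeCam} L. Le Cam, Convergence of estimates under dimensionality restrictions, Ann. Statist. 1 (1973).

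\bibitem{LN} Y. Li and M. Neykov, Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions, arXiv:2611.17744.

\bibitem{Stone} C. J. Stone, Adaptive maximum likelihood estimators of a location parameter, Ann. Statist. 3 (1975).

\bibitem{Vapnik} V. Vapnik, Statistical Learning Theory, Wiley, 1998.

\bibitem{WTP} E. Wolsztynski, E. Thierry and L. Pronzato, Minimum-entropy estimation in semi-parametric models, Signal Process. 85 (2005).

\bibitem{YB} Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999).

\end{thebibliography}

\end{document}
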